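# A Sharp Lower Bound for a Jacobi-Type Eigensolver on Diagonally Dominant Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gemignani's Jacobi-type iteration approximates the $m$-th eigenpair of a symmetric matrix of order $n$ by cyclically annihilating the off-diagonal entries of row $m$ whose modulus is at least a threshold $\tau$. The proof of its termination allows $O(\tau^{-2})$ sweeps. We show that this order is attained. For all $n\ge4$ and $1<m<n$ there is an open set of strictly diagonally dominant matrices with simple eigenvalues, each of which requires $\Theta(\tau^{-2})$ sweeps as $\tau\to0$, although convergence is linear for $\tau=0$. For all other pairs $(n,m)$, every fixed matrix requires only $O(\log(1/\tau))$ sweeps. The threshold cannot be dropped in general: for $\tau=0$ and $2\le m\le n-3$, the computed value can converge to a number that is not an eigenvalue.

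**Key words.** Eigenvalue computation, threshold Jacobi method, diagonal dominance, lower bounds

**AMS subject classifications.** 65F15, 65Y20

## 1. Introduction

This paper studies the cost of computing one eigenpair of a real symmetric matrix by Jacobi rotations whose pivots all lie in one row.

Gemignani [7] proposed such a method for matrices with diagonal dominance properties. He applied it to spectral clustering, to diagonal plus rank-one matrices and to eigenvalue tracking. A sweep visits the off-diagonal entries of row $m$ and annihilates those of modulus at least $\tau$, at a cost of $O(n^2)$ operations.

Two convergence results are given in [7, Section 3.1]. The first holds for every symmetric matrix and every $\tau>0$, and says that the off-diagonal entries of the row eventually stay below $\tau$. Its proof implicitly bounds the number of sweeps by $\operatorname{off}(A)^2/(2\tau^2)$, where $\operatorname{off}(A)$ is the Frobenius norm of the off-diagonal part. The second concerns $\tau=0$. It gives a geometric decrease over the first $n$ sweeps provided that

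$$
\alpha_0\le C\min\{1/n,\gamma\} \tag{1.1}
$$

with $C=1/11$. Here $\alpha_0$ measures scaled diagonal dominance and $\gamma$ is the minimum relative gap. The experiments in [7] show linear convergence well beyond (1.1). This raises two questions. Can $\tau^{-2}$ be replaced by $\log(1/\tau)$, at least for a generic matrix? Is the assumption $\tau>0$ needed in the first result?

For the full Jacobi method, thresholds go back to Pope and Tompkins [10]. Forsythe and Henrici [6] and Hansen [9] showed that, in a cyclic method, rotations through large angles can keep moving a large entry away from the pivot position. Brodlie and Powell [2] reported a failure caused by rounding errors. Begović Kovač and Hari [1] found matrices for which one cycle reduces the off-diagonal norm arbitrarily little. Related phenomena are known elsewhere. A convergent relaxation method may diverge when its updates are performed irregularly [4], cyclic coordinate search may approach a nonstationary cycle [11], and the inverse-square iteration bound for steepest descent is essentially sharp [3]. For the iteration of [7], slow convergence was observed in that paper, but we know of no published lower bound.

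In this work we answer both questions.

1. If $n\ge4$ and $1<m<n$, the number of sweeps is $\Theta(\tau^{-2})$ on an open set of matrices that does not depend on $\tau$ (Theorem 3.3). On the same set the iteration with $\tau=0$ converges linearly to the correct eigenvalue, so the threshold itself causes the slowdown. For all other $(n,m)$, every fixed matrix needs $O(\log(1/\tau))$ sweeps (Theorem 3.5).
2. If $\tau=0$ and $2\le m\le n-3$, the $(m,m)$ entry can converge to a number that is not an eigenvalue (Theorem 4.1). Five is the smallest order at which this happens (Proposition 4.2).

The slowdown occurs under (1.1) for every $C>2$, and also for normalized Laplacians and diagonal plus rank-one matrices. With the standard rotation formulas in floating-point arithmetic, it becomes an infinite loop when the unit roundoff and $\tau$ are small enough (Theorem 5.1).

The lower bound concerns termination. During the slow phase the residual is already $O(\tau)$, but for a suitable matrix it stays above any prescribed multiple of $\tau$. The matrices of Theorem 4.1 are special, and we do not claim that they fill an open set.

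Section 2 gives an example and fixes the notation. Section 3 treats positive thresholds, and Section 4 treats the zero threshold. Numerical consequences are derived in Section 5, and open questions are listed in Section 6.

## 2. Motivating Example and Preliminaries

Take $m=2$, a small $y$, and the strictly diagonally dominant matrix

$$
A=400I+\begin{bmatrix}-192&0&0&-192\\0&0&0&y\\0&0&1&-12\\-192&y&-12&96\end{bmatrix}.
$$

Write $r_k=a_{2,k}$. The pivots are visited in the cyclic order $4,3,1$. To first order in $r$, each rotation annihilates its pivot and has the following effect on the rest of the row:

- the rotation at $4$ adds $2r_4$ to $r_1$ and $r_4/8$ to $r_3$;
- the rotation at $3$ adds $12r_3$ to $r_4$;
- the rotation at $1$ subtracts $r_1$ from $r_4$.

If all three rotations are performed, $r_4$ is multiplied by $-1/2$. If the small entry $r_3$ is skipped, $r_4$ is multiplied by $-2$. The table follows these first order rules from $y=24\tau$.

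| Round | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $r_4/\tau$ when tested | 24 | −12 | 6 | −12 | 24 | −21 | 21/2 | −21/4 |
| $r_3/\tau$ when tested | 3 | −3/2 | 3/4 | −3/4 | 9/4 | −21/8 | 21/16 | −21/32 |
| Rotation at 3 | yes | yes | no | no | yes | yes | yes | no |

The row shrinks until $r_3$ is skipped, and then it grows again. Meanwhile the rest of the matrix changes by only $O(\tau^2)$ per sweep. We will prove that such an oscillation lasts for at least a constant times $\tau^{-2}$ sweeps.

Let $A=(a_{i,j})\in\mathbb R^{n\times n}$ be symmetric, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. The method of [7] reads as follows.

> **Algorithm 1.** Permute $A$ symmetrically so that its diagonal is nondecreasing. Then repeat the following *sweep*. For $k=1,\dots,m-1$ and then $k=n,n-1,\dots,m+1$, perform *step $k$*:
>
> If $|a_{m,k}|\ge\tau$, apply an orthogonal similarity in the plane $(m,k)$ that annihilates the *pivot* $a_{m,k}$ and puts the smaller of the two new diagonal entries in the position with the smaller index.

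We call this transformation the *rotation at $k$*. If the $2\times2$ submatrix is scalar, the transformation is the identity. Otherwise it is unique up to the signs of its columns. These signs do not affect the diagonal entries of later iterates or the moduli of their other entries, so we choose them freely.

We also write $A$ for the current iterate. The *residual* $r$ is defined by $r_k=a_{m,k}$ for $k\ne m$ and $r_m=0$. We put $\widehat A=A-e_mr^T-re_m^T$. The symbol $\|\cdot\|$ denotes the largest modulus of an entry of a vector or a matrix. The quantities in (1.1) are

$$
\alpha_0=\operatorname{off}\big(|D|^{-1/2}A|D|^{-1/2}\big),\quad D=\operatorname{diag}(A),\qquad
\gamma=\min_{i\ne j}\frac{|\lambda_i-\lambda_j|}{|\lambda_i|+|\lambda_j|}.
$$

For $\tau>0$, let $N(A,\tau)$ be the number of sweeps that contain a rotation when the input is $A$. A sweep contains a rotation exactly when $\|r\|\ge\tau$ at its start. We use three elementary facts; see [7, 8] for the first two.

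**Property 1.** A rotation at $k$ lowers $\operatorname{off}(A)^2$ by $2r_k^2$. Hence the pivots of the rotations are square summable, and

$$
N(A,\tau)\le\frac{\operatorname{off}(A)^2}{2\tau^2}. \tag{2.1}
$$

**Property 2.** Suppose that $(k-m)(a_{k,k}-a_{m,m})>0$. Then the rotation at $k$ is the usual one, with $|\phi|<\pi/4$ and $\tan2\phi=2r_k/(a_{k,k}-a_{m,m})$. For $j\ne m,k$ it gives

$$
\begin{aligned}
a'_{m,m}&=a_{m,m}-r_k\tan\phi, & a'_{k,k}&=a_{k,k}+r_k\tan\phi,\qquad r'_k=0,\\
r'_j&=r_j\cos\phi-a_{k,j}\sin\phi, & a'_{k,j}&=a_{k,j}\cos\phi+r_j\sin\phi .
\end{aligned} \tag{2.2}
$$

**Property 3.** The entry $a_{k,k}$ is nonincreasing for $k<m$ and nondecreasing for $k>m$. These entries are bounded and the trace is constant, so all diagonal entries converge.

## 3. The Lower Bound

We first turn the example into a family. Choose parameters with

$$
0<\rho<1<\beta,\qquad 0<\kappa\le\rho/4,\qquad d:=\frac{\kappa^2}{\beta-\rho}\ne1,
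$$

and set $K=\rho/(2\kappa)\ge2$. We can take $\rho$ arbitrarily small and, at the same time, $K$ arbitrarily large.

Let $2\le m\le n-2$. A *model matrix* is a symmetric matrix $B$ with simple eigenvalues, a strictly increasing diagonal and $b_{m,m}=0$, such that

$$
B([q,p,h],[q,p,h])=\begin{bmatrix}-\beta&-\beta&0\\-\beta&1&-\kappa\\0&-\kappa&d\end{bmatrix} \tag{3.1}
$$

for some indices $q<m$ and $p,h>m$, and all other off-diagonal entries are zero.

The block (3.1) is unreduced tridiagonal, so its eigenvalues are simple. It is congruent to $\operatorname{diag}(-\beta,1+\rho,d)$. Thus model matrices exist for all the above parameters, and $\lambda_m(B)=0$.

For $m=n-1\ge3$, we obtain a model matrix by negating one for $m=2$ and reversing the order of the indices. The labels $p,q,h$ follow the reversal.

In both cases the map $r\mapsto r-(r_k/b_{k,k})Be_k$ sets $r_k$ to zero, and its only other effects are

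$$
\begin{array}{ll}
k=p: & r_q\leftarrow r_q+\beta r_p,\quad r_h\leftarrow r_h+\kappa r_p;\\
k=q: & r_p\leftarrow r_p-r_q;\\
k=h: & r_p\leftarrow r_p+(\beta-\rho)r_h/\kappa .
\end{array} \tag{3.2}
$$

### 3.1. Convergence Analysis

Fix a model matrix $B$. In this subsection the constants in $O(\cdot)$ depend only on $B$.

**Lemma 3.1.** *If $\eta$ is sufficiently small and $\|A-B\|\le\eta$, then a rotation at $k$ produces a matrix $A'$ with*

$$
\Big\|r'-r+\frac{r_k}{b_{k,k}}Be_k\Big\|=O(\eta\|r\|),\qquad
\|\widehat{A'}-\widehat A\|=O(\|r\|^2).
$$

*Proof.* We have $\|r\|\le\eta$ and $a_{k,k}-a_{m,m}=b_{k,k}+O(\eta)$, so Property 2 applies. Both $\tan\phi$ and $\sin\phi$ are $(1+O(\eta))r_k/b_{k,k}$, and $\cos\phi=1+O(r_k^2)$. Substitute these in (2.2). ∎

A *round* consists of $n-1$ consecutive steps, beginning with step $p$. At the start of a round write

$$
y=r_p,\qquad v=1+\frac{r_h}{\kappa y}.
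$$

Thus $v$ records what is left in $r_h$ from skipped steps. Given $\varepsilon>0$, call the residual *admissible* if

- **(a)** $y\ne0$ and $|y|\ge K\tau$;
- **(b)** $|r_q|\le\varepsilon^2|y|$, and $|r_k|\le|y|$ for $k\notin\{p,q,h\}$;
- **(c)** $0\le v\le1+\varepsilon$ and $|r_h|\le\tau+\varepsilon\kappa|y|$.

The threshold test is discontinuous, so the true iteration need not make the same decisions as its linearization. The next lemma shows that admissibility is preserved whichever decision is made.

**Lemma 3.2.** *For every sufficiently small $\varepsilon$ the following holds for all $\tau\ge0$, with $M=2\beta/(\varepsilon\kappa)$. Suppose that a round starts with an admissible residual, with $|y|\le\varepsilon^3$ and with $\|\widehat A-B\|\le\varepsilon^3$. Then:*

1. *the next round starts with an admissible residual;*
2. *the first pivot $y'$ of the next round satisfies $|y'|\le\max\{\sqrt\rho\,|y|,\,M\tau\}$;*
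3. *throughout the round, $\|r\|\ge K\tau$ and $\|r\|=O(|y|)$, and $\widehat A$ changes by $O(y^2)$.*

*Proof.* At the start $\|r\|=|y|$. Apply Lemma 3.1 inductively to the $n-1$ steps. Throughout the round $\|r\|=O(|y|)$ and $\|A-B\|=O(\varepsilon^3)$, and $\widehat A$ changes by $O(y^2)$. Every rotation therefore obeys (3.2) with an error $O(\varepsilon^3|y|)$.

By (a), the rotation at $p$ is performed. After it,

$$
r_p=0,\qquad r_q=\beta y+O(\varepsilon^2|y|),\qquad r_h=\kappa vy+O(\varepsilon^3|y|).
$$

Let $k\ne p$. In the rest of the round, the steps other than step $k$ change $r_k$ by $O(\varepsilon^3|y|)$. Immediately after step $k$ we have $|r_k|\le\tau$. Hence at the end of the round

$$
|r'_k|\le\tau+O(\varepsilon^3|y|),\qquad k\ne p. \tag{3.3}
$$

Since $\beta>1$, we have $|r_q|\ge|y|\ge\tau$ from step $p$ until step $q$. So the rotation at $q$ is performed, and $r'_q=O(\varepsilon^3|y|)$.

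If step $h$ is skipped, then

$$
y'=-\big(\beta+O(\varepsilon^2)\big)y,\qquad v'=1-v/\beta+O(\varepsilon^2). \tag{3.4}
$$

If the rotation at $h$ is performed, then

$$
y'=-\big(\beta-(\beta-\rho)v+O(\varepsilon^2)\big)y,\qquad v'=1+O(\varepsilon^3). \tag{3.5}
$$

In both cases, since $0\le v\le1+\varepsilon$,

$$
(\rho-O(\varepsilon))|y|\le|y'|\le2\beta|y|. \tag{3.6}
$$

We now check admissibility. In case (3.4), $|y'|\ge|y|\ge K\tau$. In case (3.5), the test at $h$ gives $\tau\le(1+O(\varepsilon))\kappa|y|$, and so

$$
|y'|\ge(1-O(\varepsilon))\rho\tau/\kappa=(2-O(\varepsilon))K\tau. \tag{3.7}
$$

This proves (a).

By (3.6), a quantity of size $O(\varepsilon^3|y|)$ is also $O(\varepsilon^3|y'|)$. Therefore $|r'_q|\le\varepsilon^2|y'|$. The rest of (b) follows from (3.3) and $\tau\le|y'|/2$. The second inequality in (c) also follows from (3.3). The first is clear in case (3.5). In case (3.4),

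$$
0<1-\frac{1+\varepsilon}{\beta}-O(\varepsilon^2)\le v'\le1+O(\varepsilon^2)\le1+\varepsilon .
$$

This proves assertion 1.

If $|y|<\tau/(\varepsilon\kappa)$, then $|y'|\le M\tau$ by (3.6). Otherwise (c) gives $|v-1|\le2\varepsilon$, and the entry tested at step $h$ has modulus at least $\kappa|y|/2\ge\tau$. Then (3.5) applies and gives $|y'|\le(\rho+O(\varepsilon))|y|\le\sqrt\rho\,|y|$. This proves assertion 2.

It remains to bound $\|r\|$ from below. Between steps $p$ and $q$ we have $|r_q|\ge|y|\ge K\tau$. After step $q$, we have $r_p=-(\beta+O(\varepsilon^2))y$ as long as no rotation at $h$ has occurred in the round. Once both rotations have occurred, $r_p=(1+O(\varepsilon^3))y'$ and (3.7) holds. In either case $|r_p|\ge K\tau$. ∎

**Theorem 3.3.** *Let $n\ge4$ and $1<m<n$, and let $B$ be a model matrix. For every sufficiently small $\varepsilon>0$ there is $c>0$ such that each matrix in the nonempty open set*

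$$
\mathcal U=\big\{A=A^T:\ \|A-B\|<\varepsilon^4,\ \ |a_{m,k}|<\varepsilon^4|a_{m,p}|\ \text{ for all }k\ne m,p\big\}
$$

*has simple eigenvalues and the following properties.*

1. *For $\tau=0$, we have $\|r\|=O(\rho^{\ell/2})$ after $\ell$ sweeps, and $a_{m,m}\to\lambda_m$.*
2. *There is $\tau_0(A)>0$ such that, for $0<\tau\le\tau_0(A)$, we have $\|r\|\ge K\tau$ throughout the first $\lceil c\tau^{-2}\rceil$ sweeps. In particular,*

$$
\frac{c}{\tau^2}\le N(A,\tau)\le\frac{\operatorname{off}(A)^2}{2\tau^2}.
$$

*Proof.* For small $\varepsilon$, every $A\in\mathcal U$ has simple eigenvalues and an increasing diagonal. Let $y_*$ be the input entry $a_{m,p}$. Put $\tau_0=\min\{|y_*|/(2K),\ \varepsilon^3/M\}$, and let $0\le\tau\le\tau_0$.

By Lemma 3.1, the steps preceding the first step $p$ change $r$ by $O(\varepsilon^4|y_*|)$ and $\widehat A$ by $O(\varepsilon^8)$. During these steps $|r_p|\ge|y_*|/2\ge K\tau$. Round $0$ therefore starts with an admissible residual, with $|y|\le2\varepsilon^4$ and with $\|\widehat A-B\|=O(\varepsilon^4)$.

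Let $y_j$ be the first pivot of round $j$, and suppose that Lemma 3.2 applies to rounds $0,\dots,J-1$. Then round $J$ starts with an admissible residual, and

$$
|y_j|\le\max\{\rho^{j/2}|y_0|,\ M\tau\}\le\varepsilon^3,\qquad 0\le j\le J. \tag{3.8}
$$

Summing the changes $O(y_j^2)$, we find that at the start of round $J$

$$
\|\widehat A-B\|\le C_1(\varepsilon^4+JM^2\tau^2), \tag{3.9}
$$

where $C_1$ depends only on $B$. Assume $C_1\varepsilon\le1/2$ and set $c=\varepsilon^3/(2C_1M^2)$. If $J\tau^2\le c$, the right side of (3.9) is at most $\varepsilon^3$, so the lemma also applies to round $J$.

For $\tau>0$ the induction reaches round $\lfloor c\tau^{-2}\rfloor$. Round $0$ begins in the first sweep, so assertion 2 follows, the upper bound being (2.1).

For $\tau=0$ the induction never stops, and (3.8) gives the stated decay. Since $r\to0$, the limit of $a_{m,m}$ is an eigenvalue. By (3.9) its modulus is at most $\varepsilon^3$. Since $\lambda_m(B)=0$ is simple, Weyl's inequality identifies this eigenvalue as $\lambda_m$ when $\varepsilon$ is small. ∎

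**Remark 3.4.** Bordering the examples of order four with decoupled diagonal entries changes neither $N(A,\tau)$ nor $\operatorname{off}(A)$. Hence (2.1) is sharp up to an absolute constant, independent of $n\ge4$ and $1<m<n$. Moreover, the proofs do not use the order of the steps within a sweep. Theorem 3.3 therefore holds for every fixed cyclic ordering of the pivots in row $m$.

### 3.2. The Remaining Cases

The restrictions on $n$ and $m$ in Theorem 3.3 are necessary.

**Theorem 3.5.** *If $m\in\{1,n\}$ or $n\le3$, then $N(A,\tau)=O(\log(1/\tau))$ as $\tau\to0$ for every fixed symmetric matrix $A$.*

*Proof.* Here constants may depend on the input matrix, but not on $\tau$. We may assume that $r\ne0$ initially. The first rotation is then the same for all sufficiently small $\tau$.

*The case $m=1$.* The case $m=n$ is symmetric. Put $\mu=a_{1,1}$ and $\Delta=\lambda_n-\lambda_1$. A rotation at $k$ replaces $\mu$ by a value $\mu'$ with $(\mu-\mu')(a_{k,k}-\mu')=r_k^2$. So it lowers $\mu$ by at least $r_k^2/\Delta$.

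By the initial sorting and Property 3, after the first rotation we always have $a_{k,k}-\mu\ge\delta>0$ for $k>1$, with $\delta$ independent of $\tau$. By Property 2, each later rotation at $k$ has $|\tan\phi|\le|r_k|/\delta$ and changes $r$ by $O(|r_k|)$.

Consider a sweep after the first that contains a rotation, and let $P\ge\tau$ be the largest modulus of its pivots. Every entry of $r$ has modulus at most $P$ when it is tested. Hence $\|r\|=O(P)$ at the start of the sweep.

Suppose that at this moment $\mu\in[\lambda,\lambda']$, where $\lambda<\lambda'$ are consecutive distinct eigenvalues. The matrix $(A-\lambda I)(A-\lambda'I)$ is positive semidefinite, and its $(1,1)$ entry gives Temple's inequality

$$
(\mu-\lambda)(\lambda'-\mu)\le r^Tr .
$$

Define $F(x)=\tau^2+\min_i|x-\lambda_i|$. It follows that $F(\mu)=O(P^2)$, so the sweep lowers $\mu$ by at least $c_1F(\mu)$ for a constant $c_1>0$. Since $F$ is $1$-Lipschitz, the integral of $1/F$ over the interval traversed in this sweep is at least $c_1/(1+c_1)$. These intervals do not overlap, and

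$$
\int_{\lambda_1}^{\lambda_n}\frac{dx}{F(x)}=O(\log(1/\tau)).
$$

This proves the bound.

*The case $n=3$, $m=2$.* After a rotation, the only entry of $r$ that can be nonzero is the next one to be tested. Thus the algorithm follows a fixed sequence of rotations, alternately at $1$ and $3$, until a pivot falls below $\tau$.

Let $x_j=\|r\|$ and $b_j=|a_{1,3}|$ after $j\ge1$ rotations of this sequence. We may assume that all $x_j>0$. Let $\phi_j$ be the angle of rotation $j$, and let $\delta_j$ be the distance between the two diagonal entries it produces. Then

$$
x_{j+1}=b_j|\sin\phi_{j+1}|,\qquad b_{j+1}=b_j|\cos\phi_{j+1}|,\qquad
x_j=\delta_{j+1}|\sin\phi_{j+1}\cos\phi_{j+1}|.
$$

Hence $b_j$ is positive and decreases to a limit $b$, and $b_j^2-b^2=\sum_{i>j}x_i^2$. The numbers $z_j=x_jb_j>0$ tend to zero and satisfy

$$
\frac{z_{j+1}}{z_j}=\frac{b_j}{\delta_{j+1}}. \tag{3.10}
$$

The iterates are permutations of unreduced tridiagonal matrices, so the eigenvalues are simple. Since $x_j\to0$, the limit of $a_{2,2}$ is an eigenvalue, and we shift it to $0$. From $\det(A-a_{2,2}I)=O(x_j^2)$ we obtain $a_{2,2}=O(x_j^2)$.

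Let $-\Gamma\ne0$ be the product of the other two eigenvalues. It equals the sum of the principal minors of order two. Therefore, after $j$ rotations,

$$
(a_{2,2}-a_{1,1})(a_{3,3}-a_{2,2})=\Gamma-b_j^2+O(x_j^2). \tag{3.11}
$$

By Property 3, $\delta_{j+1}\delta_{j+2}\to\Gamma-b^2$. So $z_{j+2}/z_j$ tends to $b^2/(\Gamma-b^2)\in[0,\infty]$. This limit is at most $1$, because $z_j\to0$.

Suppose that it equals $1$. Then $\Gamma=2b^2>0$, and both factors on the left of (3.11) have positive limits. By (3.10), $x_{j+1}=O(x_j)$ and $x_{j+2}/x_j\to1$. The latter implies $x_j^2=o(b_j^2-b^2)$. By (2.2), rotations $j+1$ and $j+2$ change the diagonal and $|a_{1,3}|$ by $O(x_j^2)$. Thus (3.11) gives

$$
b_jb_{j+1}-\delta_{j+1}\delta_{j+2}=2(b_j^2-b^2)+O(x_j^2)>0
$$

for all large $j$. Then $z_{j+2}>z_j$ for all large $j$, which is impossible.

The limit is therefore less than $1$, and $z_j$ decays geometrically. Since $x_jx_{j+1}\le z_j$, a pivot falls below $\tau$ within $O(\log(1/\tau))$ rotations. ∎

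## 4. The Zero Threshold

Theorem 3.3 suggests setting $\tau=0$ and stopping when the residual is small, as is done in the experiments of [7]. The next result shows that convergence can then fail altogether.

As in the examples of [6, 9], large rotations keep a large entry away from the pivot position. Algorithm 1 exchanges two diagonal entries only when they are out of order, so this disorder has to be recreated in every sweep. In our example, rotations with a distant diagonal entry repeatedly lift the smallest of four close entries above the other three. We construct the orbit backwards from its limit, in the manner of the Lyapunov–Perron proof of the stable manifold theorem.

**Theorem 4.1.** *Let $2\le m\le n-3$ and $\tau=0$. There is a strictly diagonally dominant positive definite matrix of order $n$ for which $a_{m,m}$ converges, while every iterate satisfies*

$$
\|r\|_2\ge\min_i|a_{m,m}-\lambda_i|\ge1/5 .
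$$

*If $m\ge3$, the matrix can be chosen with simple eigenvalues.*

*Proof.* The first inequality is the usual residual bound, and convergence is Property 3. The algorithm commutes with shifts, and a large shift gives dominance and definiteness. Decoupled diagonal entries outside the spectrum produce only identity steps. It is therefore enough to obtain the second inequality for $(n,m)=(5,2)$, and for $(n,m)=(6,3)$ with simple eigenvalues. Constants in this proof are absolute.

*Step 1: a sequence with a prescribed limit.* Let $g,f_0,f_1,f_2,f_3$ be the standard basis of $\mathbb R^5$, with the subscripts of $f$ read modulo $4$. Put

$$
Z=-gg^T-\frac14\sum_{i=0}^3f_if_{i+2}^T .
$$

Its eigenvalues are $-1,-\frac14,-\frac14,\frac14,\frac14$.

Form an infinite list of planes and angles from blocks $t=0,1,2,\dots$. Block $t$ consists of the planes

$$
(g,f_t),\qquad(f_t,f_{t-1}),\qquad(f_{t-1},f_{t-2}),\qquad(f_{t-2},f_{t-3}),
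$$

with angles $\theta_t,\psi_{3t},\psi_{3t+1},\psi_{3t+2}$. Thus $\psi_s$ belongs to the plane $(f_{-s},f_{-s-1})$.

Denote the $\nu$-th plane by $(a_\nu,b_\nu)$ and its angle by $\omega_\nu$, for $\nu\ge0$. For absolutely summable angles define

$$
R_\nu=\exp\big(\omega_\nu(a_\nu b_\nu^T-b_\nu a_\nu^T)\big),\qquad
W_\nu=R_\nu R_{\nu+1}\cdots,\qquad Z_\nu=W_\nu ZW_\nu^T .
$$

Then $Z_{\nu+1}=R_\nu^TZ_\nu R_\nu$ and $Z_\nu\to Z$. We want each rotation to annihilate its pivot:

$$
a_\nu^TZ_{\nu+1}b_\nu=0,\qquad\nu\ge0. \tag{4.1}
$$

*Step 2: solving for the angles.* Let

$$
X_\nu=\sum_{j>\nu}\omega_j(a_jb_j^T-b_ja_j^T),\qquad\Sigma_\nu=\sum_{j>\nu}|\omega_j|.
$$

Expanding the exponentials gives $Z_{\nu+1}=Z+X_\nu Z-ZX_\nu+E_\nu$. The power series of $E_\nu$ in the angles is majorized in the spectral norm by $e^{2\Sigma_\nu}-1-2\Sigma_\nu$. Hence, for two sequences of angles with $\Sigma_\nu,\Sigma'_\nu\le1$,

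$$
\|E_\nu\|=O(\Sigma_\nu^2),\qquad
\|E_\nu-E'_\nu\|=O(\Sigma_\nu+\Sigma'_\nu)\sum_{j>\nu}|\omega_j-\omega'_j|. \tag{4.2}
$$

We have $a_\nu^TZb_\nu=0$ for all $\nu$. Since $Zg=-g$ and $Zf_i=-\frac14f_{i+2}$, the linear part of (4.1) at the plane $(g,f_t)$ of block $t$ is

$$
g^TX_\nu f_t-\tfrac14g^TX_\nu f_{t+2}
=\sum_{j\ge0}\big(\theta_{t+4+4j}-\tfrac14\theta_{t+2+4j}\big). \tag{4.3}
$$

At the plane of $\psi_s$, with $i=-s$, the linear part is

$$
\tfrac14\big(f_{i+1}^TX_\nu f_i-f_{i-1}^TX_\nu f_{i-2}\big)
=-\tfrac14\sum_{j\ge0}(-1)^j\psi_{s+1+2j}. \tag{4.4}
$$

The sequence $\theta_t=\varepsilon2^{-t}$ makes (4.3) vanish. We therefore set

$$
\theta_t=\varepsilon2^{-t}+\xi_{t-2},\qquad\psi_s=\zeta_{s-1},\qquad\xi_{-2}=\xi_{-1}=\zeta_{-1}=0 .
$$

We seek $\xi$ and $\zeta$ in the sequence spaces with norms $\sup_{t\ge0}4^t|\xi_t|$ and $\sup_{s\ge0}4^{s/3}|\zeta_s|$. The left shift $T$ has norm $1/4$ on the first space and $4^{-1/3}$ on the second. The sequences (4.3) and (4.4) are

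$$
(I-T^4)^{-1}\big(T^2-\tfrac14I\big)\xi\qquad\text{and}\qquad-\tfrac14(I+T^2)^{-1}\zeta .
$$

Both operators have bounded inverses. For the first, this holds because $T^2$ has norm $1/16<1/4$.

On the ball of radius $\varepsilon$ in the product space, $\Sigma_\nu=O(\varepsilon2^{-t})$ for $\nu$ in block $t$. By (4.2), the remainders $a_\nu^TE_\nu b_\nu$ define a map from this ball to the product space with values of norm $O(\varepsilon^2)$ and Lipschitz constant $O(\varepsilon)$. For small $\varepsilon>0$, the contraction principle gives a solution of (4.1) with

$$
\theta_t=\varepsilon2^{-t}+O(\varepsilon^24^{-t}),\qquad\psi_s=O(\varepsilon^24^{-s/3}). \tag{4.5}
$$

*Step 3: the order of the diagonal entries.* Write $D_\nu(x)=x^TZ_\nu x$. By (4.1),

$$
D_{\nu+1}(b_\nu)-D_\nu(b_\nu)=\big(D_{\nu+1}(b_\nu)-D_{\nu+1}(a_\nu)\big)\sin^2\omega_\nu ,
$$

and the entry belonging to $a_\nu$ changes by the opposite amount.

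We have $Z_\nu=Z+O(\varepsilon)$. So by (4.5), the first rotation of block $t$ raises the entry of $f_t$ by $\varepsilon^24^{-t}(1+O(\varepsilon))$. The other three rotations change diagonal entries by $O(\varepsilon^416^{-t})$.

The entry of each $f_i$ tends to zero. Summing all its future changes gives

$$
D_\nu(f_i)=-\frac{256}{255}\,\varepsilon^24^{-t'}\big(1+O(\varepsilon)\big), \tag{4.6}
$$

where $t'$ is the block containing the first occurrence of the plane $(g,f_i)$ at or after position $\nu$. The error is uniform because $t\le t'\le t+4$ for $\nu$ in block $t$.

Consequently, for small $\varepsilon$, the diagonal entries at the start of block $t$ are strictly increasing in the order

$$
g,\ f_t,\ f_{t+1},\ f_{t+2},\ f_{t+3}. \tag{4.7}
$$

After each of the four rotations of that block, they are strictly increasing in the order

$$
g,\ f_{t+1},\ f_{t+2},\ f_{t+3},\ f_t. \tag{4.8}
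$$

*Step 4: identification with Algorithm 1.* Take $Z_0$ as input and $m=2$. Its diagonal is already sorted. Suppose that a sweep starts with $Z_{4t}$ written in the ordered basis (4.7). At each step the transformation is determined, up to signs, by the zero pivot (4.1) and the strict order (4.8).

- The step $k=1$ performs the rotation in $(g,f_t)$.
- The step $k=5$ performs the rotation in $(f_t,f_{t+3})$ and exchanges the two positions. This brings $f_{t+3}$ to position $2$.
- The step $k=4$ performs the rotation in $(f_{t+3},f_{t+2})$ and exchanges the two positions.
- The step $k=3$ performs the rotation in $(f_{t+2},f_{t+1})$ and exchanges the two positions.

These are the four planes of block $t$. The sweep ends with $Z_{4t+4}$ written in the basis (4.8), which is (4.7) for $t+1$.

By induction, $a_{2,2}$ is always one of the numbers (4.6). It is $O(\varepsilon^2)$ and tends to $0$, whereas all eigenvalues have modulus at least $1/4$. This settles the case $(n,m)=(5,2)$.

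*Step 5: simple eigenvalues.* For $(n,m)=(6,3)$, put a further basis vector $g'$ in front of $g$, and take

$$
Z=-gg^T-\tfrac14(f_0f_2^T+f_2f_0^T)-2g'g'^T-\tfrac12(f_1f_3^T+f_3f_1^T).
$$

Its eigenvalues are $-2,-1,\pm\frac12,\pm\frac14$. Set all $\psi_s=0$. For odd $t$, replace the plane $(g,f_t)$ by $(g',f_t)$, and the leading term $\varepsilon2^{-t}$ of $\theta_t$ by $\varepsilon2^{-t}/\sqrt2$.

Every $Z_\nu$ leaves $\operatorname{span}(g,f_0,f_2)$ and $\operatorname{span}(g',f_1,f_3)$ invariant. So (4.1) holds automatically at the planes $(f_i,f_{i-1})$. The linear part (4.3) is doubled for odd $t$. It involves only angles whose subscripts have the parity of $t$, so the new leading terms still make it vanish. Step 2 thus applies to $\xi$ alone.

For odd $t$ the entry of $f_t$ rises by $2\theta_t^2(1+O(\varepsilon))$, so (4.6) is unchanged. Each sweep has one additional step, which has a zero pivot and correctly ordered diagonal entries and is therefore the identity. Step 4 now applies as before. In this variant the exchanges occur at zero pivots, which pass the test $|a_{m,k}|\ge0$. ∎

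**Proposition 4.2.** *If $n\le4$ and $\tau=0$, then $a_{m,m}$ converges to an eigenvalue for every symmetric input.*

*Proof.* Shift the limit of $a_{m,m}$ to $0$, and let $S$ be the set of indices $k\ne m$ with $a_{k,k}\to0$.

Suppose that $|S|=3$. The nondecreasing quantity $\sum_ia_{i,i}^2$ then tends to zero, so the diagonal is always zero. By Property 1 all pivots vanish. Every step is thus the identity, and $r=0$.

Now let $|S|\le2$. Along a subsequence of sweeps, the matrices and the $2\times2$ transformations of two consecutive sweeps converge. The limit is a finite chain of matrices with the spectrum of $A$ and a common diagonal. In this chain each pivot is zero both before and after its step. For $k\notin S$, the limiting transformation at $k$ commutes with a nonscalar diagonal matrix, so it is diagonal.

Choose $k\in S$, or any $k\ne m$ if $S$ is empty. Consider the steps strictly between the two steps with index $k$. If all their transformations are diagonal, the moduli of the entries of $r$ are constant in this stretch. Each entry vanishes at some moment, so $r=0$ and $0$ is an eigenvalue.

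Otherwise $S=\{j,k\}$, and only the transformation at $j$ is nondiagonal. The entry $r_k$ vanishes at both ends of the stretch, hence both before and after step $j$. This forces $a_{j,k}=0$ before step $j$. At that moment the principal submatrix on $\{m,j,k\}$ is zero. A matrix of order at most four with a zero principal submatrix of order three is singular, so $0$ is again an eigenvalue. ∎

## 5. Numerical Consequences

Call a matrix *slow* if $N(A,\tau)=\Theta(\tau^{-2})$ as $\tau\to0$, while for $\tau=0$ the residual decays geometrically and $a_{m,m}\to\lambda_m$. This property is preserved by shifts and positive scalings. Theorem 3.3 yields slow matrices of every order $n\ge4$ in three settings considered in [7].

1. *Scaled diagonally dominant matrices, $1<m<n$.* Take $\beta=1+\kappa^2/6$ and $\rho=1-\kappa^2/6$, so that $d=3$. Choose the remaining diagonal entries of $B$ from $\pm5,\pm7,\dots$. As $\kappa\to0$, the eigenvalues of (3.1) tend to $-\sqrt2,\sqrt2,3$. Hence $\operatorname{off}(B)$ and the smallest distance $\operatorname{gap}(B)$ between two eigenvalues both tend to $\sqrt2$.

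   The set $\mathcal U$ contains matrices $A$ arbitrarily close to $B$. For $A+\sigma I$ with $\sigma\to\infty$, we have $\sigma\alpha_0\to\operatorname{off}(A)$ and $\sigma\gamma\to\operatorname{gap}(A)/2$. Thus for every $C>2$ there is an open set of slow, strictly diagonally dominant, positive definite matrices with simple eigenvalues that satisfy (1.1).

2. *Normalized Laplacians, $m=2$.* Choose $A\in\mathcal U$ with all off-diagonal entries negative. Put $L=(A-\lambda_1I)/\sigma$ with $\sigma>\lambda_n-\lambda_1$. The matrix $I-L$ is positive definite and entrywise positive, with largest eigenvalue $1$. Let $x>0$ be its Perron vector, and set $W=\operatorname{diag}(x)(I-L)\operatorname{diag}(x)$.

   The row sums of $W$ are $x_i^2$, so $L$ is the normalized Laplacian of $W$. The computation of the Fiedler vector can therefore be slow for a weight matrix that is a Gram matrix with positive entries.

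3. *Diagonal plus rank-one matrices, $2\le m\le n-2$.* Define $w_p=-1/\omega$, $w_q=\beta\omega$, $w_h=\kappa\omega$, and $w_k=\omega^2$ for the other indices. Choose a diagonal matrix $D$ so that $A=D+ww^T$ has the same diagonal as $B$. As $\omega\to0$ we have $A\to B$, $a_{m,p}=-\omega$, and $a_{m,k}=O(\omega^3)$ for $k\ne m,p$. So $A\in\mathcal U$ for small $\omega>0$.

In exact arithmetic the oscillation ends only because changes of size $O(\tau^2)$ accumulate in $\widehat A$. Rounding can suppress these changes.

Consider binary floating-point arithmetic with rounding to nearest, unit roundoff $u$, and no overflow or underflow. Suppose that rotations are applied by (2.2), using the standard formulas [8]

$$
\chi=\frac{a_{k,k}-a_{m,m}}{2r_k},\quad
\tan\phi=\frac{\operatorname{sign}\chi}{|\chi|+\sqrt{1+\chi^2}},\quad
\cos\phi=\frac1{\sqrt{1+\tan^2\phi}},\quad
\sin\phi=\tan\phi\cos\phi .
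$$

**Theorem 5.1.** *Let $B$ be a model matrix and let $\varepsilon$ be sufficiently small. There is $c'>0$ with the following property. If $u\le\varepsilon^4$, $A\in\mathcal U$ has floating-point entries, and $0<\tau\le\min\{\tau_0(A),\,c'\sqrt u\}$, then every computed iterate satisfies $\|r\|\ge K\tau$. In particular, the rotations never stop.*

*Proof.* For a floating-point number $a$ and a real number $x$, rounding to nearest gives

$$
|\operatorname{fl}(x)-a|\le2|x-a|. \tag{5.1}
$$

The computed tangent, sine and cosine have relative errors $O(u)$. So the first estimate of Lemma 3.1 remains valid when $\eta\ge u$. Three applications of (5.1) with $a=1$ show that the computed cosine is $1+O(r_k^2)$. Applying (5.1) to the updates (2.2) then gives the second estimate of Lemma 3.1, with no additional term. Hence Lemma 3.2 and the induction in Theorem 3.3 hold for the computed iterates. It remains to replace (3.9) by a bound independent of $J$.

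By (3.8), the rounds with $\rho^{j/2}|y_0|>M\tau$ change $\widehat A$ by $O(\varepsilon^8)$ in total. In all later rounds $\|r\|=O(M\tau)$. There the computed values of $\tan^2\phi$, $r_k\tan\phi$ and $r_j\sin\phi$ have modulus at most $E=C_2M^2\tau^2$, where $C_2$ depends only on $B$. Choose $c'$ so that $E\le\varepsilon^3u/12$.

The computed cosine is then exactly $1$. Every update of an entry of $\widehat A$ has the form $a\leftarrow\operatorname{fl}(a+e)$ with $|e|\le E$. If $|a|>2E/u$, the entry does not change. Otherwise it changes by at most $2E$, by (5.1). So an entry either never moves in these rounds, or its modulus stays at most $2E/u+2E$. Its total displacement is therefore at most $6E/u\le\varepsilon^3/2$.

Thus $\|\widehat A-B\|\le O(\varepsilon^4)+\varepsilon^3/2\le\varepsilon^3$ at the start of every round, and Lemma 3.2 applies forever. ∎

## 6. Conclusion and Future Work

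The general convergence theorem of [7] cannot be strengthened in either of the two directions considered here. Its implicit bound of order $\tau^{-2}$ is attained by fixed matrices exactly when $n\ge4$ and $1<m<n$, and then on an open set. Its assumption $\tau>0$ cannot be removed for $2\le m\le n-3$. Strict diagonal dominance prevents neither phenomenon. In practice, a stopping tolerance that is a fixed multiple of the threshold does not guarantee a short run.

Some questions remain open. We do not know whether a limit outside the spectrum can occur on a set of positive measure, and Theorem 4.1 does not cover $m\in\{n-2,n-1\}$. We have not determined the largest $C$ for which (1.1) excludes slow matrices, beyond showing that it is at most $2$. It would also be useful to know whether random pivoting, studied for the full Jacobi method in [5], avoids the lower bound when restricted to one row.
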